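# On the Price of Self-Calibration for Auction Selection Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ad auction, click-through-rate (CTR) predictions decide which ads are shown. The predictions are *self-calibrated* if they are correct on average on those ads. McMahan and Muralidharan proved that self-calibration costs no efficiency when bids and queries reveal nothing about CTRs beyond the raw prediction. We ask what it costs when this condition holds only up to an error of $\epsilon$ per query.

For a single slot and $K$ prediction buckets, we show that the best deterministic self-calibrated map loses $(1+o(1))\min\{1,\epsilon\ln(K/\epsilon)\}$ in the worst case. In particular, an error of $1/\ln K$ can destroy almost all of the auction's value. The upper bound extends to every matroid selection rule, but fails once two ads must be shown together. Randomizing the predictions removes the dependence on $K$.

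## 1 Introduction

An ad system observes clicks only on the ads it shows, so it usually calibrates its predictions on those ads. The corrected predictions then select different ads. McMahan and Muralidharan [14] modeled this loop and showed that its fixed points may be inefficient or may not exist. They also gave a condition that removes both problems: the average CTR in each bucket of raw predictions should not depend on the bid or the query.

A real system can meet this condition only approximately. Suppose that the deviations from it, summed over the candidates for a query, have expectation $\epsilon$. Measure value in units of the largest bid. Simply ignoring the deviations then loses at most $\epsilon$. Is there also a *self-calibrated* map that loses little?

The difficulty is that calibration can amplify errors. A few bad ads lower their bucket's prediction. The bucket then loses some good impressions, so the bad ads weigh more and the prediction falls again. Under competition, one bucket's fall can start another's. We determine how far this can go.

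**Outline and Summary of Results.** Section 2 gives the model. Let $D(K,\epsilon)$ be the worst-case loss of the best deterministic self-calibrated map in a single-slot auction with $K\ge2$ buckets. We allow lotteries to break exact ties, which ensures that such a map exists. Our main result is

$$D(K,\epsilon)=(1+o(1))\,\min\Big\{1,\ \epsilon\ln\frac K\epsilon\Big\}\qquad\text{as }K/\epsilon\to\infty. \tag{1}$$

So the guarantee of [14] is stable, uniformly over queries and bids, but the error it tolerates shrinks like $1/\ln K$.

Section 3 shows how one bucket unravels. Section 4 proves the lower bound in (1) with a cascade through many buckets. That instance has exactly one self-calibrated map, and the map produces no ties.

Section 5 proves the upper bound for all matroid mechanisms. It also shows that randomized maps have worst-case loss $\epsilon\ln(1/\epsilon)+O(\epsilon)$ for a single slot. Thus at $\epsilon=1/\ln K$, randomized calibration keeps almost all of the value on an instance where deterministic calibration keeps almost none. Finally, we give a two-slot mechanism without the matroid property in which an error of $O(1/K)$ forces a constant loss.

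**Related Work.** The closest results are Theorems 2 and 3 of [14], which are the case $\epsilon=0$ of our upper bound. With one slot and equal bids, self-calibrated maps are a form of the valuation equilibria of Jehiel and Samet [12], who obtain existence by mixing at ties. Jehiel and Satpathy [13] study how such equilibria are learned, and show that they can be worse than the best ranking of the classes. We know of no earlier bound on this loss in terms of the error and the number of classes.

The unraveling of one bucket is Akerlof's lemons argument [1]. Chang and Darst [5] show that a few very bad types can cause cascades of exit from a market. In performative prediction, randomization is known to give calibrated or stable predictors without continuity assumptions [8, 15], though calibrated predictors can be poor [15]. Bergemann et al. [2] optimize revenue over predictions that are calibrated on all candidates, shown or not. Somani et al. [18] measure miscalibration caused by selection in a production ad system.

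Our proofs use several familiar ideas. Selecting an equilibrium along a homotopy goes back to Harsanyi [10]. Building logic gates from auctions is common in hardness proofs, for example [6]. The randomized bound builds on the minimax proof of calibration [11] and on forecasting at a sign change [9].

## 2 Problem Formalization

We use the model of [14]. There are finitely many queries, each with positive probability, and finitely many ads. Ad $i$ has CTR $p_i$, bid $b_i\in(0,1]$, bucket $z_i\in\{1,\dots,K\}$ and query $q_i$. Write $\pi_i=\Pr(q_i)$ and $C=\sum_i\pi_i$. Let $\mathbb E_{\mathcal C}$ denote expectation under the weights $\pi_i/C$. A prediction map is a vector $f\in[0,1]^K$, and the *score* of ad $i$ is $b_if(z_i)$.

**Mechanisms.** A mechanism has a cost $c\ge0$ per impression and a nonempty family of feasible slates for each query. It shows a slate maximizing the sum of $b_if(z_i)-c$, breaking ties uniformly or by a fixed order.

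- **ONE** shows a single ad, has $c=0$, and breaks ties uniformly.
- **ALL** shows every ad with score at least $c$.

In a *matroid mechanism*, the slates for each query are the independent sets of a matroid, or its bases if $c=0$. This includes ONE, ALL, and showing the best $k$ ads above a threshold.

**Auction Efficiency.** Let $x^f_i$ be the probability that ad $i$ is shown on its query under $f$. There are finitely many vectors $x^f$. Let $X$ be their convex hull. For $x\in X$, define the true and predicted values

$$\mathrm{EV}(x)=\sum_i\pi_ix_i(b_ip_i-c),\qquad V(f,x)=\sum_i\pi_ix_i(b_if(z_i)-c).$$

Put $\Phi(f)=V(f,x^f)=\max_{x\in X}V(f,x)$. The *loss* of $x$ is $\max_f\mathrm{EV}(x^f)-\mathrm{EV}(x)$.

An *outcome* is a pair $(f,x)$ with $x\in X$ and $V(f,x)=\Phi(f)$. Its predictions are deterministic, and it shows only slates that are optimal for $f$. The only added freedom is a lottery at ties.

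An arbitrarily small perturbation of $f$, drawn independently of the query, implements this lottery. Indeed, if $x^{f'}$ appears in the mixture $x$, its slates are optimal for both $f$ and $f'$. So $(1-\eta)f+\eta f'$ induces $x^{f'}$ for every $\eta\in(0,1]$.

**Calibration.** Define the impressions and the surplus clicks of bucket $z$ by

$$w_z(x)=\sum_{i:z_i=z}\pi_ix_i,\qquad F_z(f,x)=\sum_{i:z_i=z}\pi_ix_i\,(p_i-f(z)).$$

An outcome is *self-calibrated* if $F_z=0$ for all $z$. When $x=x^f$, this says that $f$ is a fixed point of the recalibration operator of [14].

A *randomized map* is a distribution on outcomes. It is self-calibrated if $\mathbb E[\phi(f(z))F_z(f,x)]=0$ for every $z$ and every bounded measurable $\phi$. That is, shown ads have the predicted CTR conditional on both the bucket and the prediction.

**Error.** Under ONE, replace each $p_i$ by $\mathbb E_{\mathcal C}[p\mid z_i,b_i,q_i]$. Under ALL, replace it by $\mathbb E_{\mathcal C}[p\mid z_i,b_i]$. The ads being averaged are always shown with equal probability, so EV and $F_z$ do not change. The *error* of an instance is

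$$\epsilon=\min_{g\in[0,1]^K}\sum_i\pi_i\,|p_i-g(z_i)|.$$

Zero error is Prop E1 of [14] under ONE, and Prop E2 under ALL.

Fix a minimizer $g$. Let $\epsilon_z^+$ and $\epsilon_z^-$ be the contributions of the ads in bucket $z$ with CTR above and below $g(z)$. Then

$$F_z(f,x)=w_z(x)\,(g(z)-f(z))+R_z(x),\qquad -\epsilon_z^-\le R_z(x)\le\epsilon_z^+, \tag{2}$$

where $R_z(x)=\sum_{i:z_i=z}\pi_ix_i(p_i-g(z))$.

**Questions.** Formally, $D(K,\epsilon)$ is the supremum, over instances of ONE with at most $K$ buckets and error at most $\epsilon$, of the least loss of a self-calibrated outcome. We ask four questions about this least loss.

- **Q1** For fixed $K$, does it vanish as $\epsilon\to0$, uniformly over queries and bids?
- **Q2** Is it $O(\epsilon)$, as the loss of the uncalibrated map $g$ is?
- **Q3** Does it vanish uniformly in $K$?
- **Q4** Can self-calibrated randomized maps do substantially better?

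## 3 Mechanism ALL: Unraveling One Bucket

**Q2: An example with a logarithmic loss.** Take one bucket, $c=1/2$, and queries $0,\dots,N$, each with probability $\epsilon=1/(N+1)$. Put $a_k=(k+1)/(k+2)$. Query $k$ has one ad, with bid $1/(2a_k)$. Ad $0$ has CTR $0$ and the others have CTR $1$, so the error is at most $\epsilon$.

Suppose an outcome predicts $a$, and $k$ is the largest index it shows with positive probability. Then $a\ge a_k$. If $k=0$, the surplus is negative. If $k\ge1$, ad $0$ is always shown, and the surplus is at most

$$\epsilon\,\big(k(1-a)-a\big)<0. \tag{3}$$

So no self-calibrated map shows any ad, even if it is randomized. Showing all the ads has value

$$\frac\epsilon2\Big(\sum_{k=1}^N\frac1{k+1}-1\Big)=\frac\epsilon2\ln\frac1\epsilon-O(\epsilon).$$

## 4 Mechanism ONE: A Cascade of Buckets

**Q2: Two buckets.** A competitor can take the place of the threshold. Use the same ads in bucket 1, now all with bid $1$. On each query $k\ge1$, add an ad from bucket 2 with CTR $1$ and bid $a_k$. Give bucket 2 one further query with a single ad of CTR $1$. All queries have probability $\epsilon=1/(N+2)$.

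Self-calibration forces $f(2)=1$ almost surely. By (3), bucket 1 then has nonpositive surplus, and negative surplus whenever it is shown on a query $k\ge1$. So it is almost surely never shown there. Every self-calibrated map, randomized or not, therefore loses

$$\epsilon\sum_{k=1}^N\frac1{k+2}=\epsilon\ln\frac1\epsilon-O(\epsilon). \tag{4}$$

**Q3: Many buckets.** If $n$ buckets each have error $\epsilon/n$ and unravel in turn, their losses should add up to $\epsilon\ln(n/\epsilon)$. Simply stacking copies of the example does not prove this. There would be another fixed point, in which the later buckets have already fallen and the first survives for lack of competition. We must prevent each bucket from falling before its predecessor does.

**Theorem 1.** *For each $\gamma\in(0,1/20]$ there is an $r_0$ such that the following holds whenever $K\ge2$ and $K/\epsilon\ge r_0$. Some instance of ONE with at most $K$ buckets and error at most $\epsilon$ has exactly one self-calibrated outcome. This outcome has no ties, and its loss is at least*
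$$(1-11\gamma)\min\{1,\epsilon\ln(K/\epsilon)\}.$$

We give the queries weights and normalize them at the end. A *private* query has one candidate, with bid $1$. A bucket *wins* a query if it is shown there with probability one, and *loses* it if it is never shown there. Every bucket will have a private query. In a self-calibrated outcome, its prediction is therefore the weighted mean CTR of its impressions.

**Gates.** Fix weights $0<\nu\le J$ and put $\rho=\nu/J$. A bucket $y$ may be given a *signal* $\sigma_y$, which is a fixed positive multiple of $f(y)$, and a threshold $e_y\in(0,1)$. It is *on* if $\sigma_y\ge1$ and *off* if $\sigma_y\le e_y$.

A *gate* is a new bucket $h$ with one or more input buckets $y$. Its signal is $\sigma_h=3f(h)/\rho$. Its threshold is $e_h=8\max_y e_y$, which will always be less than $1$. Its *base rate* is $\rho e_h/3$. The gate has the following ads:

- An ad whose CTR is the base rate, on a private query of weight $J$.
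- An ad of CTR $1$ on an *input query* of weight $\nu$. Each input $y$ also has one ad there. Bids are chosen to make the scores proportional to $\sigma_h$ for the gate and $7\sigma_y$ for the inputs.
- Further ads whose CTR is the base rate, on queries of total weight at most $J$.

Only ratios of bids matter on these queries, so the bids can be scaled into $(0,1]$.

**Lemma 1.** *In a self-calibrated outcome, a gate is off if some input is on. It is on if all its inputs are off.*

*Proof.* The prediction $f(h)$ lies between the base rate and the base rate plus $\rho$. Hence $e_h\le\sigma_h\le6$. If some input is on, the gate loses its input query, so $\sigma_h=e_h$. If all inputs are off, then $7\sigma_y<e_h\le\sigma_h$ for each of them. The gate wins its input query, so $f(h)\ge\nu/(3J)$ and $\sigma_h\ge1$. ∎

A *junk query* for bucket $z$ contains an ad from $z$ with CTR $0$. It may also contain base-rate ads from some gates $h$, called its *guards*. Bids make the scores proportional to $f(z)/2$ and to the signals $\sigma_h$. Thus $z$ loses its junk query if some guard is on. It wins the query if every guard is off and has $2e_h<f(z)$.

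**The construction.** Take $n\ge1$ and $0<\alpha\le\gamma^2$ with $\ell:=n\alpha\le1-\gamma$. Put $M=\lfloor\gamma^2/\alpha\rfloor$, and let $g_y=1-(y-1)\alpha$ for integers $y\ge1$. The main buckets are $z=1,\dots,n+1$. Every ad of bucket $z$, except its junk ad, has CTR $g_z\ge\gamma$.

For each $1\le m\le M$ and each residue $k$ modulo $m$, there is a *main query* $(m,k)$ of weight $1/(m(m+1))$. It has one ad from each main bucket. The ad from $z$ bids $s_z/g_z$, where $s_z=g_{z'}$ and $z'$ is the least integer at least $z$ that is congruent to $k$. Since $0\le g_z-s_z\le\gamma^2$, these bids lie in $[1-\gamma,1]$. Also,

$$s_z-s_{z+1}=\begin{cases}m\alpha&\text{if }z\equiv k\pmod m,\\0&\text{otherwise.}\end{cases} \tag{5}$$

The main queries have total weight

$$L=\sum_{m=1}^M\frac1{m+1}\ \ge\ \ln\frac{\gamma^2}{2\alpha}.$$

For $z\le n$, define

$$t_z=\Big(\frac\gamma{800}\Big)^{n+3-z},\quad j_z=\frac{(1+8\gamma)\alpha}{g_z},\quad \mu_z=\frac{j_zt_z}{2g_z},\quad J=\frac{2\alpha}\gamma,\quad\nu=\frac{\alpha t_1}2.$$

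These satisfy $\nu\le\mu_z\le\gamma\alpha/2$ and $j_z\le J$. Each bucket $z\le n$ has a junk query of weight $j_z$ and a private query of weight $\mu_z$. Bucket $n+1$ has a private query of weight $\nu$ and no junk query.

Set $\sigma_z=2f(z)/\gamma$ and $e_z=2t_z/\gamma$. So $z$ is on if $f(z)\ge\gamma/2$ and off if $f(z)\le t_z$. For each $z<n$, add a gate $u_z$ with input $z$ and a gate $v_z$ with input $u_z$. The gate $v_z$ guards the junk query of $z+1$. The junk query of bucket 1 has no guard. There are $3n-1$ buckets in all.

*Proof of Theorem 1.* Consider a self-calibrated outcome. Clearly $f(n+1)=g_{n+1}$. Each $z\le n$ wins its private query, so

$$f(z)\ge \frac{g_z\mu_z}{\mu_z+j_z}\ge \frac{t_z}3.$$

Since $2e_{v_z}=256t_z/\gamma<t_{z+1}/3$, Lemma 1 gives two implications.

(a) If $z\le n$ is on, then $f(z+1)=g_{z+1}$.

(b) If $z<n$ is off, then $z+1$ wins its junk query.

We claim that a bucket $z\le n$ that wins its junk query is off. Let $N_z$ be the weight of its other impressions, and put $d=g_z-f(z)>0$. Calibration says that

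$$N_z\,d=j_z\,f(z). \tag{6}$$

Suppose $z$ is shown on some main query. There $f(z)\ge s_{n+1}\ge\gamma/2$, so $z$ is on. By (a), $f(z+1)=g_{z+1}$. Hence every main query that shows $z$ has $s_z-s_{z+1}\ge(1-\gamma)d$. By (5), $d\le\gamma^2/(1-\gamma)\le2\gamma g_z$, and these queries have total weight at most

$$\sum_{m\ge(1-\gamma)d/\alpha}\frac1{m(m+1)}\le\frac{\alpha}{(1-\gamma)d}.$$

The left side of (6) is then at most $\alpha/(1-\gamma)+\mu_z+\nu\le(1+3\gamma)\alpha$. The right side is at least $(1+8\gamma)(1-2\gamma)\alpha\ge(1+5\gamma)\alpha$. This is a contradiction.

So $z$ loses every main query, and $N_z\le\mu_z+\nu\le2\mu_z$. Now (6) gives $f(z)\le2\mu_zg_z/j_z=t_z$, which proves the claim.

Bucket 1 wins its junk query. By the claim and (b), all of $1,\dots,n$ win their junk queries and are off. Bucket $n+1$ therefore wins every main query, and $u_z$ wins the input queries of $u_z$ and $v_z$. All these comparisons are strict. They determine $x$, and hence $f$. Theorem 2 below shows that a self-calibrated outcome exists, so there is exactly one.

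Next we bound the loss. The map that is $1$ on bucket 1 and $0$ elsewhere shows bucket 1 on every main query. For each $m$, the average of $s_1-s_{n+1}$ over $k$ is $\ell$. There are fewer than $6n$ other queries. Their total weight is at most $6nJ=12\ell/\gamma$, and values on them lie in $[0,1]$. So for $L\ge12/\gamma$,

$$\text{loss}\ \ge\ \ell\,\frac{L-12/\gamma}{L+12/\gamma}.$$

To bound the error, use the values $g_z$ and the base rates as the reference map. Each junk ad contributes $(1+8\gamma)\alpha$, and each gate contributes at most $\nu$. After normalizing,

$$\text{error}\ \le\ (1+9\gamma)\,\ell/L.$$

Finally, put $r=K/\epsilon$ and choose

$$n=\lfloor(K+1)/3\rfloor\ge K/4,\qquad \ell=(1-10\gamma)\min\{1,\epsilon\ln r\}.$$

Then $\alpha\le4(\ln r)/r$. For $r$ large in terms of $\gamma$, we get $\alpha\le\gamma^2$ and $L\ge(1-\gamma)\ln r$. Since $(1+9\gamma)(1-10\gamma)\le1-\gamma$, the error is at most $\epsilon$. Since $L\to\infty$ with $r$, the loss is as claimed. ∎

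## 5 Sufficient Conditions

We now show that no instance of ONE is asymptotically worse than these examples. Table 1 collects the results.

| Mechanism | Maps | Worst-case loss of the best self-calibrated map | Source |
|---|---|---|---|
| ONE | deterministic | $(1+o(1))\min\{1,\epsilon\ln(K/\epsilon)\}$ | Thms 1, 2 |
| ONE | randomized | $\epsilon\ln(1/\epsilon)+O(\epsilon)$ | (4), Thm 3 |
| ALL, with $C=1$ | either | $\Theta(\epsilon\ln(1/\epsilon))$ | Sec 3, Thm 2 |
| two slots, no matroid | deterministic | $\Omega(1)$ at $\epsilon=O(1/K)$ | Sec 5.2 |

*Table 1: The price of self-calibration for small $\epsilon$ and $K\ge2$.*

### 5.1 Properties that Imply Nearly Efficient Maps Exist

We first show that it is enough to keep the predicted value high.

**Lemma 2.** *For any mechanism, a self-calibrated randomized map has expected loss at most $\Phi(g)-\mathbb E\,\Phi(f)+2\epsilon$. This applies in particular to a single self-calibrated outcome.*

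*Proof.* Every $x\in X$ has $\mathrm{EV}(x)\le V(g,x)+\epsilon\le\Phi(g)+\epsilon$. Every outcome has

$$\Phi(f)-\mathrm{EV}(x)\le\sum_z\Big(w_z(x)\,(f(z)-g(z))^++\epsilon_z^-\Big).$$

Apply calibration with $\phi(a)=\mathbf 1[a>g(z)]$. By (2), $\mathbb E[w_z(x)(f(z)-g(z))^+]\le\epsilon_z^+$. Hence $\mathbb E\,\mathrm{EV}(x)\ge\mathbb E\,\Phi(f)-\epsilon$. ∎

The next lemma bounds how far $\Phi$ can fall along a path of outcomes. A prediction may pass through the same value many times. For matroids, only its last passage needs to be counted.

**Lemma 3.** *For a matroid mechanism, let $(f_t,x_t)$, $0\le t\le1$, be a continuous path of outcomes. Suppose that $w_z(x_t)\le\bar w_z(f_t(z))$ for all $z$ and $t$, where the $\bar w_z$ are nonnegative measurable functions. Then*

$$\Phi(f_0)-\Phi(f_1)\le\sum_z\int_0^1\bar w_z(a)\,da.$$

*Proof.* For $a$ in the interval $I_z=(f_1(z),\max_tf_t(z)]$, let $\tau_z(a)<1$ be the last time at which $f_t(z)\ge a$. By continuity, $f_t(z)=a$ at that time. The function $\tau_z$ is monotone, hence measurable.

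Fix a query, and let $\operatorname{rk}$ be the rank function of its matroid. For $s>c$, let $E_t(s)$ be the set of its ads with score at least $s$ under $f_t$. By the greedy characterization of optimal sets in a matroid [7], every optimal slate contains exactly $\operatorname{rk}E_t(s)$ ads from $E_t(s)$. Its predicted value is $\int_c^\infty\operatorname{rk}E_t(s)\,ds$.

Fix $s$ and drop it from the notation. The ads in $(\bigcup_tE_t)\setminus E_1$ are those with $s/b_i\in I_{z_i}$. Such an ad belongs to $E_t$ for the last time at $\tau_i=\tau_{z_i}(s/b_i)$.

Let $\tau$ be one of these finitely many times. Put $G=\{i:\tau_i=\tau\}$ and $A=\bigcup_{t>\tau}E_t$. Then $E_\tau=G\cup A'$ for some $A'\subseteq A$. An optimal slate at time $\tau$ has $\operatorname{rk}E_\tau$ ads in $E_\tau$, and at most $\operatorname{rk}A'$ of them are in $A'$. By submodularity of the rank,

$$\sum_{i\in G}x_{\tau,i}\ \ge\ \operatorname{rk}(G\cup A')-\operatorname{rk}A'\ \ge\ \operatorname{rk}(G\cup A)-\operatorname{rk}A.$$

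Summed over $\tau$, the right side telescopes to $\operatorname{rk}(\bigcup_tE_t)-\operatorname{rk}E_1$. Therefore

$$\operatorname{rk}E_0-\operatorname{rk}E_1\le\sum_{i:\ s/b_i\in I_{z_i}}x_{\tau_i,i}.$$

Integrate over $s>c$, average over queries, and substitute $a=s/b_i$ in the term for ad $i$. Since $b_i\le1$,

$$\Phi(f_0)-\Phi(f_1)\le\sum_i\pi_ib_i\int_{I_{z_i}}x_{\tau_{z_i}(a),i}\,da\le\sum_z\int_{I_z}w_z(x_{\tau_z(a)})\,da.$$

The last integrand is at most $\bar w_z(a)$. ∎

Let $W_z=\max_{x\in X}w_z(x)$ and $W=\sum_zW_z$. We always have $W\le C$. Under ONE we also have $W\le K$. The bounds below are read as $0$ when $\epsilon=0$.

**Theorem 2.** *Every matroid mechanism has a self-calibrated outcome with loss at most*
$$\epsilon\ln(1+W/\epsilon)+4\epsilon.$$

*Proof.* If $\epsilon=0$, take $(g,x^g)$. Otherwise, we join $g$ to a self-calibrated outcome by a path. We use Browder's theorem [4, 17]: if $Y$ is a cube and $\Gamma:[0,1]\times Y\to Y$ is continuous, then $\{(\lambda,y):\Gamma(\lambda,y)=y\}$ has a connected component that meets both $\lambda=0$ and $\lambda=1$.

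Let $Y$ be the unit cube of all pairs $(f,x)$, with $V$, $w_z$ and $F_z$ given by the same formulas. Let $\Pi_X$ be Euclidean projection onto $X$. Define

$$H_z=(1-\lambda)(g(z)-f(z))+\lambda F_z(f,x),\qquad
\Gamma(\lambda,f,x)=\Big(f+\frac{H}{1+C},\ \Pi_X\big(x+\nabla_xV(f,x)\big)\Big).$$

Since $w_z\le C$, the number $f(z)+H_z/(1+C)$ is a convex combination of $f(z)$, $g(z)$ and CTRs. So $\Gamma$ maps into $Y$. Its fixed points are exactly the outcomes with $H=0$.

These fixed points form a semialgebraic set, because $X$ is a polytope. Connected components of semialgebraic sets are path connected [3, §§2.4–2.5]. We thus get a continuous path $(\lambda_t,f_t,x_t)$ of fixed points with $\lambda_0=0$ and $\lambda_1=1$. It starts at $f_0=g$ and ends at a self-calibrated outcome.

On this path, $f=g$ whenever $\lambda=0$. When $\lambda>0$, (2) gives

$$\Big(\frac{1-\lambda}\lambda+w_z(x)\Big)(f(z)-g(z))=R_z(x).$$

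In both cases, $-\epsilon_z^-\le w_z(x)(f(z)-g(z))\le\epsilon_z^+$. So Lemma 3 applies with $\bar w_z(g(z))=W_z$ and

$$\bar w_z(a)=\min\Big\{W_z,\ \frac{\epsilon_z^{\pm}}{|a-g(z)|}\Big\},$$

where the sign is that of $a-g(z)$.

Put $\theta=\epsilon/(\epsilon+W)$ and split each integral at $|a-g(z)|=\theta$. This gives

$$\Phi(g)-\Phi(f_1)\le2W\theta+\epsilon\ln(1/\theta)\le2\epsilon+\epsilon\ln(1+W/\epsilon).$$

Lemma 2 completes the proof. ∎

Under ONE the loss is also at most $1$. Theorems 1 and 2 therefore prove (1), and the answer to Q1 is yes.

For Q4, let $S=\max_{x\in X}\sum_zw_z(x)$ be the largest expected number of ads shown per query. Under ONE, $S=1$.

**Theorem 3.** *Every mechanism has a self-calibrated randomized map with expected loss at most*
$$\epsilon\ln(1+S/\epsilon)+3\epsilon.$$

*Proof.* Again assume $\epsilon>0$. Put $\theta=\epsilon/(\epsilon+S)$ and $\Delta=S\theta+\epsilon\ln(1/\theta)$. We claim that for any continuous $\phi_1,\dots,\phi_K$, some outcome satisfies

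$$\Phi(f)\ge\Phi(g)-\Delta\qquad\text{and}\qquad\phi_z(f(z))\,F_z(f,x)\ge0\ \text{ for all }z. \tag{7}$$

Call $a$ *safe* for $z$ if $\phi_z(a)=0$, or $a=0$ and $\phi_z(0)>0$, or $a=1$ and $\phi_z(1)<0$. If $f(z)$ is safe, the sign condition for $z$ holds whatever is shown. The safe values form a nonempty closed set. Let $a_z$ be the largest one. Then $\phi_z>0$ on $(a_z,1]$.

Let $Z=\{z:a_z<g(z)-\theta\}$. Consider the box in which $f(z)\in[a_z,g(z)-\theta]$ for $z\in Z$, and $f(z)=a_z$ otherwise. Choose $f$ in this box to maximize

$$\Psi(f)=\Phi(f)+\sum_{z\in Z}\epsilon_z^-\ln(g(z)-f(z)).$$

The top corner $f^\circ$ of the box is at least $g-\theta$ in every coordinate, so $\Phi(f^\circ)\ge\Phi(g)-S\theta$. Hence

$$\Phi(f)\ge\Psi(f)\ge\Psi(f^\circ)\ge\Phi(g)-\Delta.$$

Suppose $f(z)>a_z$. Lowering $f(z)$ by a small $\eta$ lowers $\Phi$ by at most $\eta\,w_z(x^f)$. Maximality therefore gives $w_z(x^f)(g(z)-f(z))\ge\epsilon_z^-$. By (2), $F_z(f,x^f)\ge0$. So $(f,x^f)$ satisfies (7).

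Now consider $\mathbb E[\Phi(f)+\sum_z\phi_z(f(z))F_z(f,x)]$ as a function of the distribution on outcomes and of $\phi$. It is affine and continuous in each argument. The distributions form a convex set that is compact in the weak topology. By the minimax theorem [16], the maximum over distributions and the infimum over $\phi$ can be exchanged.

So one distribution makes this expectation at least $\Phi(g)-\Delta$ for all $\phi$. Scaling $\phi_z$ shows that $\mathbb E[\phi_z(f(z))F_z]=0$ for all continuous $\phi_z$, and hence for all bounded measurable ones. The distribution is thus self-calibrated, and $\mathbb E\,\Phi(f)\ge\Phi(g)-\Delta$. Apply Lemma 2. ∎

### 5.2 Negative Results

**Theorem 2 fails without the matroid property.** When ads are shown in pairs, the same error can be used at many steps of a cascade. We give an instance with $K=4n+2$ buckets and error $O(1/n)$ in which, for large $n$, every self-calibrated outcome loses at least $1/40$. Such outcomes exist, since the path in Theorem 2 can be constructed for any mechanism.

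Let $n\ge2$, $c=0$, $\alpha=1/(2n)$ and $J=10\alpha$. There is one main query, of weight $1$. Its feasible slates are $n+1$ disjoint pairs of ads, all with CTR $1$. Pair $z$ has an ad from bucket $z$ with bid $1$, and an ad from bucket $P(z)$ with bid $1-(z-1)\alpha$. For $z\le n$, the bucket $P(z)$ alternates between two new buckets $A$ and $B$. We set $P(n+1)=n+1$. All other queries show one ad.

Buckets $A$, $B$ and $n+1$ have private queries of weight $1$ and CTR $1$. Buckets $A$ and $B$ also have junk queries of weight $J$.

Give buckets $1,\dots,n$ the private queries, junk queries and gates of Section 4, including now a gate $u_n$. Use $\gamma=g_z=1$, $j_z=\alpha^2$ and $\nu=\alpha^2t_1/4$, with $t_z$ and $\mu_z$ given by the same formulas. Implications (a) and (b) hold as before.

For each $z\le n$, add a gate $h_z$ whose inputs are $u_z$ and, if $z>1$, bucket $z-1$. It guards the junk query of whichever of $A,B$ is not $P(z)$. We always have $f(A),f(B)\ge1/(1+J)>2e_{h_z}$ in a self-calibrated outcome. So each of $A,B$ wins its junk query when all its guards are off.

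In such an outcome, suppose $z\le n$ is the first numbered bucket that is not off. It wins its junk query. Pair $z$ must then be shown with positive probability, since otherwise $f(z)\le(\mu_z+2\nu)/j_z\le t_z$. Pair $n+1$ has predicted value $3/2$, so $f(z)\ge1/2$ and $z$ is on. By (a), all later numbered buckets predict $1$.

By Lemma 1, $h_z$ is on and every other $h_y$ is off. Hence $f(P(z+1))=1$, and pair $z+1$ has predicted value $2-z\alpha$. Also, $P(z)$ wins its junk query, so

$$1-f(P(z))\ge \frac J{2+J}>2\alpha.$$

The predicted value of pair $z$ is thus less than $1+(1-(z-1)\alpha)(1-2\alpha)\le2-z\alpha$. So pair $z$ cannot be shown, a contradiction.

All of $1,\dots,n$ are therefore off. The main query shows pair $n+1$, of value $3/2$, while the map $f\equiv1$ shows pair 1, of value $2$. Junk and input queries have total weight $O(1/n)$. This bounds both the error and any difference in value outside the main query. The total weight of all queries is at most $19+o(1)$, so the loss is at least $1/38-o(1)$.

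## 6 Discussion and Future Work

The sufficient conditions of [14] tolerate small violations. With one slot, an error of $o(1/\ln K)$ guarantees a nearly efficient deterministic self-calibrated map, and this threshold is sharp. With ads that must be shown together, much smaller errors can be costly. Randomized predictions avoid both effects, because a bucket's errors can be offset across different states of its competitors.

Our guarantees concern the best self-calibrated map. They do not show that it can be found in polynomial time, or that repeated recalibration reaches it. The cascades also rely on exact calibration and on exponentially small auxiliary bids and query weights. We do not know whether the factor $\ln K$ remains when all bids are equal, or what the exact price is for general mechanisms with a fixed number of slots.
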